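# Almost Every Ordering of Quantum Measurements Is Gentle

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a list of two-outcome quantum measurements is gentle in almost every order. For every state and every integer $k\ge1$, all but a $1/k!$ fraction of the orderings disturb the state by at most $O(\sqrt{kp})$, where $p$ is the probability that some measurement accepts *in that ordering*. The measurements need not be projective, and the bound is independent of their number and of the dimension. The dependence on $k$ is optimal. This strengthens the Gentle Random Measurement Lemma of Bene Watts and Bostanci, which bounds an average over independently drawn projective measurements, and it answers their first two open problems.

We then show that a random ordering is gentle for all $d$-dimensional states at once, at the optimal price of a factor $\Theta(\sqrt d)$. Finally, we determine the best constant in the original averaged lemma. It is $\sqrt{(23-\sqrt{17})/2}\approx3.072$.

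## 1 Introduction

A measurement whose outcome is nearly certain does little harm. If a two-outcome measurement accepts with probability $\epsilon$, then conditioning on rejection moves the state by at most $2\sqrt\epsilon$ in trace norm. This is the *Gentle Measurement Lemma* [Win99].

The corresponding statement for sequences is false, because of the *Anti-Zeno Effect*. A qubit can be carried from $|0\rangle$ to $|1\rangle$ by $k$ measurements in slowly rotating bases, although the chance that any of them accepts is $O(1/k)$. Gao [Gao15] bounds the damage done by any projective sequence in terms of $\sum_i\operatorname{Tr}[M_i\rho]$, but this sum can far exceed the accepting probability of the sequence. The same effect lies behind the gap that Harrow, Lin and Montanaro [HLM17] found in Aaronson's analysis of the *Quantum OR* test [Aar06].

Bene Watts and Bostanci showed that randomness removes the effect on average.

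**Theorem (Gentle Random Measurement Lemma [BB24]).** *Draw $n$ measurements independently and uniformly from a list of two-outcome projective measurements, and apply them to $\rho$. Let $\operatorname{Accept}(n)$ be the probability that one of them accepts. Let $\rho^{(n)}$ be the state conditioned on all of them rejecting, with the draws forgotten. Then*
$$\|\rho-\rho^{(n)}\|_1\le4\sqrt{\operatorname{Accept}(\lceil n/2\rceil)}.$$

Both sides of this inequality mix all sequences together. It therefore leaves room for a large fraction of the sequences to be anti-Zeno. Open Problem 2 of [BB24] asks whether, with high probability, the disturbance caused by the sequence actually drawn is bounded in terms of that sequence's own accepting probability. Open Problem 1 asks whether the lemma extends to non-projective measurements. We answer both questions affirmatively.

### 1.1 Results

Let $M_1,\dots,M_m$ be two-outcome measurements, with repetitions allowed. For a permutation $\pi$ of $[m]$, put $T_\pi=\sqrt{1-M_{\pi(m)}}\cdots\sqrt{1-M_{\pi(1)}}$ and
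$$\operatorname{Accept}(\pi)=1-\operatorname{Tr}[T_\pi\rho T_\pi^\dagger],\qquad \rho_\pi=\frac{T_\pi\rho T_\pi^\dagger}{1-\operatorname{Accept}(\pi)}.$$
If $\operatorname{Accept}(\pi)=1$, let $\rho_\pi$ be any state.

**Theorem 1 (Gentle Ordering Lemma).** *There is an absolute constant $C$ such that for all two-outcome measurements $M_1,\dots,M_m$, every state $\rho$ and every integer $k\ge1$, a uniformly random $\pi$ satisfies*
$$\|\rho-\rho_\pi\|_1\le C\sqrt{k\operatorname{Accept}(\pi)}$$
*with probability at least $1-1/k!$.*

For small failure probability $\delta$, the loss is a factor $O\big(\sqrt{\log(1/\delta)/\log\log(1/\delta)}\big)$. This is optimal even for a qubit (Example 12), so the textbook anti-Zeno sequence is the worst case up to a constant. We do not optimize $C$.

The theorem also covers sampling with replacement, since the order is uniform once the multiset of draws is fixed. It applies as well to measurements with more outcomes, where one outcome of each is designated as "reject" and has a positive semidefinite measurement operator. Only that operator enters the statement.

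One may also ask for a single ordering that is gentle for every state.

**Theorem 2 (All States at Once).** *There is an absolute constant $C$ with the following property. If the measurements act on $\mathbb C^d$, then with probability at least $1-1/k!$ over $\pi$, every state $\rho$ satisfies*
$$\|\rho-\rho_\pi\|_1\le C\sqrt{(d+k)\operatorname{Accept}(\pi)}.$$

The factor $\sqrt d$ cannot be avoided by any choice of ordering (Example 13).

Next we return to the averaged setting of [BB24] and find the exact trade-off there.

**Theorem 3 (Optimal Averaged Bound).** *In the setting of the Gentle Random Measurement Lemma, allow arbitrary two-outcome measurements and put $a=\operatorname{Accept}(\lceil n/2\rceil)$. If $a\le1/2$, then*
$$\|\rho-\rho^{(n)}\|_1\le F(a):=\frac{a+\sqrt{a^2+8a(1-a)(1-2a)}}{1-a}.$$
*For each $a\in(0,1/2]$, this bound is attained in a limit of projective examples. Consequently, the best constant that can replace $4$ is $\sqrt{(23-\sqrt{17})/2}$.*

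Finally, Theorem 1 shows that almost every fixed ordering solves Quantum OR, using each measurement exactly once.

**Corollary 4 (Quantum OR in a Fixed Order).** *There is an absolute constant $C$ such that for every state $\rho$, with probability at least $1-1/k!$ over $\pi$,*
$$\frac{1}{Ck}\max_i\operatorname{Tr}[M_i\rho]\le\operatorname{Accept}(\pi)\le4\sum_i\operatorname{Tr}[M_i\rho].$$

The upper bound here is the quantum union bound [Gao15], and it holds for every $\pi$.

The closest work since [BB24] that we know of comes from optimization. Li and Sun [LS26, Proposition 4.1] bound the expected progress of randomly permuted coordinate descent. For projectors onto linearly independent real vectors, their result translates to $\mathbb E\operatorname{Accept}(\pi)\ge\operatorname{Tr}[\rho S(1+2S)^{-1}]$, where $S=\sum_iM_i$. A bound on the mean of this kind can show that a fixed positive fraction of orderings is gentle. It does not by itself make that fraction approach one. Inequalities between displacement and loss of norm also occur in the theory of alternating projections [Sak95].

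### 1.2 Techniques

Following [BB24], we compare the random sequence with a deterministic process that blends the measurements together. Our version of that process is slowed down by a factor proportional to $\log(1/\delta)$. To control rare events, we use Marton's method [Mar96] of conditioning on the event and tracking relative entropy. Conditioning on an event of probability $\delta$ is too weak to spoil the comparison with the slow process. This already answers both open problems, with a loss of $\sqrt{\log(1/\delta)}$ (Section 3).

Section 4 gains the remaining factor. A trajectory that moves too far must be nearly straight on some time interval, an idea familiar from the affine approximation of Lipschitz maps [BJLPS99]. A measurement that nearly always rejects at two distant points of a straight trajectory can hardly push the state along it. So the measurements that do the pushing must be confined to particular times, and this costs entropy.

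## 2 Notation and Preliminaries

Hilbert spaces are finite dimensional, and $\langle x,y\rangle$ denotes the *real part* of the inner product. The letters $C,c$ denote positive absolute constants that may change from line to line. A two-outcome measurement is an operator $0\le M\le1$, with measurement operators $\sqrt M$ (accept) and $\sqrt{1-M}$ (reject).

Put $B_i=1-\sqrt{1-M_i}$, so that $0\le B_i\le M_i$. Define the seminorm $|y|_i=\langle y,B_iy\rangle^{1/2}$. For a vector $\psi$, not necessarily of unit length, and an ordering $\pi$, let
$$x_0=\psi,\qquad x_t=(1-B_{\pi(t)})x_{t-1},\qquad A_t=\|\psi\|^2-\|x_t\|^2.$$
Write $A=A_m$ and $D=\max_t\|x_t-\psi\|$. We will often use the inequalities
$$\|B_iy\|\le|y|_i\le\|y\|,\qquad |x_{t-1}|_{\pi(t)}^2\le A_t-A_{t-1}.\tag{1}$$

If $\psi$ purifies $\rho$, with the measurements acting trivially on the purifying system, then
$$A=\operatorname{Accept}(\pi),\qquad\|\rho-\rho_\pi\|_1\le2D.\tag{2}$$
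Indeed, the trace-norm distance between the pure states spanned by $\psi$ and $x_m$ is twice the distance from $\psi$ to the line $\mathbb Cx_m$. The partial trace cannot increase it.

Adding copies of the measurement $M=0$ to the list only inserts pauses into the trajectory. We call this *padding*. It lets us assume that $m$ is even and as large as we like.

Let $\Phi(u)=u\ln u-u+1$ for $u\ge0$. This function is convex and nonnegative. Since $\Phi(u)-(\sqrt u-1)^2=2\sqrt u\,\Phi(\sqrt u)$, we have
$$\Phi(u)\ge(\sqrt u-1)^2.\tag{3}$$

## 3 Gentleness with High Probability

### 3.1 Technical Lemmas

The first lemma holds for every ordering. It is the Cauchy–Schwarz argument behind the quantum union bound [Sen12, OV21], with an arbitrary reference vector.

**Lemma 5.** *For every vector $\phi$ and all $s\le t$,*
$$\|x_t-\phi\|^2+(A_t-A_s)\le\|x_s-\phi\|^2+2\sqrt{A_t-A_s}\,\Big(\sum_{s<u\le t}|\phi|_{\pi(u)}^2\Big)^{1/2}.$$

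*Proof.* The left side equals $\|x_s-\phi\|^2+2\sum_{s<u\le t}\langle\phi,B_{\pi(u)}x_{u-1}\rangle$. Apply Cauchy–Schwarz and (1). ∎

Let $G$ be a nonempty set of orderings, and let $\mathbb E_G$ denote expectation conditioned on $G$. Let $p_t$ be the uniform distribution on the $m-t+1$ indices unused before step $t$. Let $q_t$ be the law of $\pi(t)$ given $G$ and $\pi(1),\dots,\pi(t-1)$. The chain rule for relative entropy gives
$$\mathbb E_G\sum_t\sum_{i\text{ unused}}p_t(i)\,\Phi\big(q_t(i)/p_t(i)\big)=\ln(1/\mathbb P[G]).\tag{4}$$

**Lemma 6.** *Suppose $\mathbb P[G]\ge e^{-h}$ with $h\ge1$, and let $n\le m/2$.*

*(a) Let $f_t(i)$ depend on $i$ and on $\pi(1),\dots,\pi(t-1)$. Suppose that $|f_t(i)|\le b$ on $G$ for all $t\le n$ and all $i$. Then*
$$\bigg|\Big(\mathbb E_G\sum_{t\le n}f_t(\pi(t))^2\Big)^{1/2}-\Big(\mathbb E_G\sum_{t\le n}\sum_ip_t(i)f_t(i)^2\Big)^{1/2}\bigg|\le b\sqrt h.$$

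*(b) Let $v_1,\dots,v_m$ be fixed vectors. Put $V=\sum_i\|v_i\|^2$ and $\bar v_t=\sum_ip_t(i)v_i$. Then for $t\le n$,*
$$\mathbb E_G\|\bar v_t-\bar v_1\|\le6\sqrt{hV}/m.$$

*Proof.* Put $H_t^2=\sum_i(\sqrt{q_t(i)}-\sqrt{p_t(i)})^2$. By (3) and (4), $\mathbb E_G\sum_tH_t^2\le h$. Part (a) is then the $L^2$ triangle inequality for the functions $f_t(i)\sqrt{q_t(i)}$ and $f_t(i)\sqrt{p_t(i)}$.

For (b), put $\hat v_s=\sum_iq_s(i)v_i$. Then
$$\bar v_t-\bar v_1=\sum_{s<t}\frac{\bar v_s-v_{\pi(s)}}{m-s}=\sum_{s<t}\frac{\hat v_s-v_{\pi(s)}}{m-s}+\sum_{s<t}\frac{\bar v_s-\hat v_s}{m-s},$$
and each denominator is at least $m/2$. The first sum on the right has orthogonal terms under $\mathbb E_G$, so its expected norm is at most $2\sqrt V/m$.

For the second sum, factoring $q-p=(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)$ gives
$$\|\bar v_s-\hat v_s\|\le H_s\Big[\Big(\sum_iq_s(i)\|v_i\|^2\Big)^{1/2}+\Big(\sum_ip_s(i)\|v_i\|^2\Big)^{1/2}\Big].$$
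Summed over $s<t$, each of the two inner sums has expectation at most $V$. For $q_s$ this is because no index repeats, and for $p_s$ it is because $p_s(i)\le2/m$. By Cauchy–Schwarz, the second sum has expected norm at most $4\sqrt{hV}/m$. ∎

### 3.2 A Slow Blended Process

Fix $h\ge1$ and $1\le n\le m/2$. Define
$$L=200\sqrt h,\qquad\bar B_t=\sum_ip_t(i)B_i,\qquad\bar B=\bar B_1,\qquad W=1-2\bar B/L^2,$$
$$w_t=W^t\psi,\qquad\phi=w_n,\qquad r=r_n=\langle\psi,(1-W^n)\psi\rangle^{1/2}.$$
The vectors $w_t$ and the number $r$ do not depend on $\pi$. Since $0\le W\le1$,
$$\|w_t-\phi\|\le r\qquad(0\le t\le n).\tag{5}$$
Let $y_t$ be any one of $w_{t-1}$, $w_t-\phi$ or $\phi$. Then
$$\sum_{t=1}^n\langle y_t,\bar B_ty_t\rangle\le2\sum_{t=1}^n\langle y_t,\bar By_t\rangle\le2\sum_{t=1}^n\langle\psi,\bar BW^{t-1}\psi\rangle=L^2r^2.\tag{6}$$
The first step uses $\bar B_t\le2\bar B$. The second holds because $y_t=g(W)\psi$ for a polynomial $g$ with $g(W)^2\le W^{t-1}$.

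The next proposition says that if the slow process moves $\psi$, then the random sequence is very unlikely to have a small accepting probability.

**Proposition 7.** *Suppose $r>0$ and $|\psi|_i\le5r$ for all $i$. Let $G$ be the event that $L\sqrt{A_n}\le r/2$ and $\|x_t-\psi\|\le5r$ for all $t\le n$. Then $\mathbb P[G]<e^{-h}$.*

*Proof.* Suppose not. The quantity $\langle w_t-\phi,x_t\rangle$ equals $r^2$ at $t=0$ and vanishes at $t=n$. Summing its decrements over $1\le t\le n$ gives $r^2=S_1+S_2+S_3$, where
$$S_1=\sum_t\langle w_t-\phi,B_{\pi(t)}x_{t-1}\rangle,\qquad S_2=\frac2{L^2}\sum_t\langle w_{t-1},\bar B_tx_{t-1}\rangle,$$
$$S_3=\frac2{L^2}\sum_t\langle(\bar B-\bar B_t)w_{t-1},x_{t-1}\rangle.$$

On $G$ we have $\sum_t|x_{t-1}|_{\pi(t)}^2\le r^2/(4L^2)$. Apply Cauchy–Schwarz, and then Lemma 6(a) with $f_t(i)=|w_t-\phi|_i$. By (5) and (6),
$$\mathbb E_GS_1\le\frac r{2L}\big(Lr+r\sqrt h\big).$$

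On $G$ we also have $|x_{t-1}|_i\le10r$ for all $i$. The same steps with $f_t(i)=|x_{t-1}|_i$ give
$$\mathbb E_GS_2\le\frac2{L^2}\cdot Lr\cdot\Big(\frac r{2L}+10r\sqrt h\Big).$$

For $S_3$, fix $t$ and split $x_{t-1}=(x_{t-1}-\psi)+\psi$. Apply Lemma 6(b) to the vectors $B_iw_{t-1}$, whose norms are at most $|w_{t-1}|_i$. Apply it also to the scalars $\langle B_iw_{t-1},\psi\rangle$, whose absolute values are at most $5r|w_{t-1}|_i$. This yields
$$\mathbb E_G\langle(\bar B-\bar B_t)w_{t-1},x_{t-1}\rangle\le60r\sqrt{h/m}\,\langle w_{t-1},\bar Bw_{t-1}\rangle^{1/2}.$$
By (6) and Cauchy–Schwarz, the last factors sum to at most $\sqrt m\,Lr/2$. Hence $\mathbb E_GS_3\le60r^2\sqrt h/L$.

Adding the three bounds and dividing by $r^2$ gives
$$1\le\frac12+\frac1{L^2}+\frac{80.5\sqrt h}{L}<1,$$
a contradiction. ∎

### 3.3 Exponential Tails

**Corollary 8.** *Let $m$ be even and $r=r_{m/2}$. Every ordering satisfies*
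$$\|x_t-\psi\|\le2r+L\sqrt{A_t}\quad\text{for all }t,\qquad\sqrt A\le3Lr.\tag{7}$$
*Moreover, $\mathbb P[r>2L\sqrt A]<e^{-h}$. In particular, $\mathbb P[D>1000\sqrt{hA}]<e^{-h}$.*

*Proof.* For $n=m/2$, inequality (6) gives $\sum_i|\phi|_i^2\le L^2r^2$. By Lemma 5 and (5),
$$\|x_t-\phi\|^2+A_t\le r^2+2Lr\sqrt{A_t},$$
which implies (7).

Suppose that some ordering has $r>2L\sqrt A$. Every such ordering has $D\le5r/2$. It applies each measurement $i$ at some step $t$, so
$$|\psi|_i\le|x_{t-1}|_i+D\le\sqrt A+D\le5r.$$
Proposition 7 therefore bounds the probability of these orderings. All other orderings have $D\le5L\sqrt A$ by (7). ∎

By (2), this proves a version of Theorem 1 with failure probability $e^{-k}$ and $C=2000$. To go further we need a variant that applies to an initial segment of the sequence.

**Lemma 9.** *If $b>0$, $h\ge1$ and $R\ge2000\sqrt{hb}$, then*
$$\mathbb P\big[\exists t:\ A_t\le b\text{ and }\|x_t-\psi\|\ge R\big]\le2e^{-h}.$$

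*Proof.* Call the event $E$, and note that $L\sqrt b\le R/10$. On $E$, consider the first step at which the distance reaches $R$. Every measurement used up to and including that step satisfies $|\psi|_i\le R+\sqrt b$. Replacing the measurements that violate this inequality by $0$ can only enlarge $E$, so we assume that it holds for all $i$.

We have $0\le r_n^2-r_{n-1}^2\le2\sum_i|\psi|_i^2/(mL^2)$, where $r_0=0$. Padding makes these increments arbitrarily small. If $r_{m/2}<R/4$, then $E$ is empty by (7). Otherwise choose $n\le m/2$ with $R/4\le r=r_n\le R/3$. Then $|\psi|_i\le5r$ and $|\phi|_i\le6r$ for all $i$.

Let $E'$ be the event $\sum_{t\le n}|\phi|_{\pi(t)}^2>4L^2r^2$. If $\mathbb P[E']\ge e^{-h}$, then Lemma 6(a) and (6) would give $2Lr<Lr+6r\sqrt h$, which is false. So $\mathbb P[E']<e^{-h}$.

Outside $E'$, Lemma 5 shows that every $t\le n$ with $A_t\le b$ satisfies
$$\|x_t-\psi\|\le2r+2L\sqrt b<R.$$
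On $E\setminus E'$, the time witnessing $E$ must therefore exceed $n$. It follows that $L\sqrt{A_n}\le R/10\le r/2$, and that $\|x_t-\psi\|<R\le4r$ for all $t\le n$. By Proposition 7, $\mathbb P[E\setminus E']<e^{-h}$. ∎

## 4 The Optimal Tail

### 4.1 A Lemma on Curves

The following lemma is deterministic. In its application, $\gamma_j(t)$ will be the rate at which measurement $j$ is applied. For an interval $J=[s,t]$, write $|J|=t-s$, $\Delta_J=x(t)-x(s)$ and $\gamma_j(J)=\int_J\gamma_j$.

**Lemma 10.** *Let $K\ge1$ and $N\ge2$. On a compact interval, let $x$ be a bounded measurable curve, and let $\nu$ be an absolutely continuous measure of total mass at most $KN$. Let $\gamma_j\ge0$ be bounded measurable functions, indexed by a subset of $[m]$. Suppose that for every subinterval $J$ and every vector $v$,*
$$\|\Delta_J\|\le KN(1+\nu(J)),\tag{H1}$$
$$\sum_j\int_J\gamma_j|x|_j^2\le\frac{\nu(J)}N,\qquad\sum_j\int_J\Phi(\gamma_j)\le N^3\nu(J),\tag{H2}$$
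$$|\langle\Delta_J,v\rangle|\le K\Big(\frac{\nu(J)}N\sum_j\gamma_j(J)|v|_j^2\Big)^{1/2}+KN\Big(1+\frac{\nu(J)}{\sqrt{\ln N}}\Big)\|v\|.\tag{H3}$$
*Then, for a constant $C_K$ depending only on $K$, every $J$ satisfies*
$$\|\Delta_J\|\le C_KN\Big(1+\frac{\nu(J)}{\sqrt{\ln(e+\nu(J))}}\Big).$$

*Proof.* Constants in this proof may depend on $K$. Define
$$\eta(J)=\frac1{N^3}\sum_j\int_J\gamma_j\ln\frac{\gamma_j}{\gamma_j(J)/|J|},\qquad\Psi(J)=1+\frac{\nu(J)+\eta(J)}{\sqrt{\ln(e+\nu(J))}},$$
where terms with $\gamma_j(J)=0$ are zero. The $j$th integral equals $\int_J\Phi(\gamma_j)-|J|\Phi(\gamma_j(J)/|J|)$, which is nonnegative by convexity. So $0\le\eta(J)\le\nu(J)$.

If an interval $I$ is cut into intervals $J_l$, and $u_j=\gamma_j(I)/|I|$, then (3) gives
$$N^3\Big(\eta(I)-\sum_l\eta(J_l)\Big)=\sum_{j,l}\gamma_j(J_l)\ln\frac{\gamma_j(J_l)}{u_j|J_l|}\ge\sum_{j,l}\Big(\sqrt{\gamma_j(J_l)}-\sqrt{u_j|J_l|}\Big)^2.\tag{8}$$
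In particular, $\eta$ is superadditive. It suffices to bound the finite number $\Gamma=\sup_J\|\Delta_J\|/(N\Psi(J))$, which we may assume is positive.

*Step 1: an extremal interval.* As $\Psi$ is bounded, there is an interval $I=[t_0,t_1]$ with $\|\Delta_I\|\ge\Gamma N(\Psi(I)-\frac12)$. Write $\Delta=\Delta_I$, $\kappa=\nu(I)$ and $\ell=\ln(e+\kappa)$. By (H1), $\Gamma\le2K\sqrt\ell$. We may therefore assume that $\kappa$ exceeds a large constant.

For $0\le u\le\kappa$ we have
$$u\big((\ln(e+u))^{-1/2}-\ell^{-1/2}\big)\le C\kappa\ell^{-3/2}.$$
Indeed, for $u\le\sqrt\kappa$ the left side is at most $\sqrt\kappa$. For larger $u$ we have $\ln(e+u)\ge\ell/2$, and the mean value theorem bounds it by $C\ell^{-3/2}u\ln(\kappa/u)$.

Thus every $J\subseteq I$ has $\Psi(J)\le(\nu(J)+\eta(J))/\sqrt\ell+C\kappa\ell^{-3/2}$. By the choice of $I$,
$$\|\Delta_J\|\le\Big(\omega(J)+\frac C\ell\Big)\|\Delta\|,\qquad\text{where }\ \omega(J)=\frac{\nu(J)+\eta(J)}{\kappa+\eta(I)}.\tag{9}$$

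Cut $I$ into consecutive intervals $J_1,\dots,J_5$, each of $\nu$-measure $\kappa/5$. The triangle inequality and (9) give $\sum_l\omega(J_l)\ge1-C/\ell$. Hence
$$\eta(I)-\sum_l\eta(J_l)\le C\kappa/\ell.\tag{10}$$

*Step 2: the curve is nearly straight on $I$.* Put $\theta(t)=\omega([t_0,t])$ and $z(t)=x(t)-x(t_0)-\theta(t)\Delta$. By superadditivity, $\theta$ is nondecreasing from $0$ to $1$, it gains at least $1/10$ across each $J_l$, and $\omega([t,t_1])\le1-\theta(t)$. Insert (9) into the identity
$$\|z\|^2=(1-\theta)\|x-x(t_0)\|^2+\theta\|x-x(t_1)\|^2-\theta(1-\theta)\|\Delta\|^2.$$
The main terms cancel, leaving
$$\|z(t)\|\le C\|\Delta\|/\sqrt\ell\qquad(t\in I).\tag{11}$$

*Step 3: a test vector.* Let $J$ be the shortest of $J_1,J_3,J_5$ in ordinary length. Let $J'$ and $J''$ be the other two, in order. For a weight $w\ge0$ with positive integral on both, let $[f]_w$ be the $w$-weighted mean of $f$ on $J''$ minus its $w$-weighted mean on $J'$. A whole $J_l$ separates $J'$ from $J''$, so $[\theta]_w\ge1/10$. Define
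$$v_w=\frac{[x]_w}{[\theta]_w}=\Delta+\frac{[z]_w}{[\theta]_w},$$
and let $v$ be this vector for the constant weight. Since $\ell$ is large, (11) gives
$$\|v\|\le2\|\Delta\|,\qquad\langle\Delta_J,v\rangle\ge\|\Delta\|^2/20.\tag{12}$$
We claim that
$$\sum_j\gamma_j(J)|v|_j^2\le\frac{C\kappa}N+\frac{CN^3\kappa}\ell\|\Delta\|^2.\tag{13}$$

First consider the indices with $\gamma_j(J)>2\gamma_j(J')$. Since $|J|\le|J'|$, the two terms on the right of (8) belonging to $(j,J)$ and $(j,J')$ sum to at least
$$\tfrac12\Big(\sqrt{\gamma_j(J)}-\sqrt{\gamma_j(J')}\Big)^2\ge c\,\gamma_j(J).$$
The same holds with $J''$ in place of $J'$. By (10), all these indices have total $\gamma_j(J)$ at most $CN^3\kappa/\ell$. As $|v|_j\le2\|\Delta\|$, their contribution obeys (13).

Now suppose $0<\gamma_j(J)\le2\min(\gamma_j(J'),\gamma_j(J''))$. Let $\delta_j'$ be the $L^1$ distance between the density $\gamma_j/\gamma_j(J')$ and the uniform density on $J'$. Define $\delta_j''$ likewise. By (11),
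$$|v|_j\le|v_{\gamma_j}|_j+\|v-v_{\gamma_j}\|\le10\,\big|[x]_{\gamma_j}\big|_j+\frac{C\|\Delta\|}{\sqrt\ell}(\delta_j'+\delta_j'').$$
Jensen's inequality gives $\gamma_j(J)\big|[x]_{\gamma_j}\big|_j^2\le4\int_I\gamma_j|x|_j^2$. By (H2), these terms sum to at most $4\kappa/N$. Pinsker's inequality gives, summing over the same indices,
$$\sum_j\gamma_j(J)(\delta_j')^2\le4N^3\eta(J')\le4N^3\kappa,$$
and likewise for $J''$. This proves (13).

*Step 4: conclusion.* Substitute (12) and (13) into (H3), and use $\ell\le C\ln N$. We obtain
$$\|\Delta\|^2\le C\kappa/N+CN\kappa\|\Delta\|/\sqrt\ell.$$
So $\|\Delta\|\le CN\kappa/\sqrt\ell$. Since $\|\Delta\|\ge\Gamma N\kappa/\sqrt\ell$, it follows that $\Gamma\le C$. ∎

### 4.2 Orderings with a Given Accepting Probability

**Proposition 11.** *There are absolute constants $C_0,h_0$ such that for all $a>0$ and $h\ge h_0$,*
$$\mathbb P\big[A\le a\text{ and }D^2>C_0\,ah/\ln h\big]\le e^{-h}.$$

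*Proof.* Rescale $\psi$ so that $a=1$. Suppose that the event has probability greater than $e^{-h}$, where $C_0\ge1$. We will find an ordering in it with $D^2\le Ch/\ln h$, for a constant $C$ independent of $C_0$. This is a contradiction once $C_0\ge C$. Put $N=h^{1/4}$, which we may take to be large.

*Step 1: stages.* Divide the trajectory into stages. A stage ends as soon as the vector is at distance at least $N$ from its value at the start of the stage, or $A_t$ has grown by more than $1/N$ during the stage. Call a completed stage *fast* if $A_t$ grew by at most $1/N$.

Given the past, the unused measurements are in uniformly random order. By Lemma 9, each stage is fast with conditional probability at most $2e^{-cN^3}$. When $A\le1$, fewer than $N$ completed stages are not fast. So the probability that $A\le1$ and at least $K_1=\lceil C_1N\rceil$ stages are completed is at most
$$2^{K_1}\big(2e^{-cN^3}\big)^{K_1-N}\le e^{-2h},$$
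for a suitable constant $C_1$. Discard these orderings.

When $A\le1$, each step has length at most $1$, so each stage has diameter at most $3N$. The remaining orderings therefore have $1\le D\le CN^2$. Sort them into $O(\ln h)$ dyadic classes according to $D$. We obtain a number $R\ge1$ and a subset $G$ of the event, with $\mathbb P[G]\ge e^{-2h}$, on which there are at most $CN$ stages and $R\le D\le2R$.

*Step 2: continuous time.* Generate $\pi$ by applying measurement $j$ at time $\tau_j$, where the $\tau_j$ are independent exponential variables of mean $1$. Let $x(t)$ be the resulting right-continuous trajectory.

The waiting times between measurements are independent of $\pi$, and the $s$th has mean $1/(m-s+1)$. Conditioned on $G$, an unused measurement $j$ therefore arrives during the $s$th wait at the predictable rate $\gamma_j(t)=q_s(j)/p_s(j)$. Put $\gamma_j=0$ after $\tau_j$. By (1) and (4),
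$$\mathbb E_G\sum_j\int_0^\infty\gamma_j|x|_j^2\le1,\qquad\mathbb E_G\sum_j\int_0^{\tau_j}\Phi(\gamma_j)\le2h.\tag{14}$$

Let $t_*$ be the least multiple of $N^{-1/2}$ that is at least $1+\ln h$. Cut $(0,t_*]$ into *blocks* $(t_0,t_1]$ of length $N^{-1/2}$. There are $O(\sqrt N\ln N)$ blocks. Regard the stages as half-open time intervals too, with the last one extending to infinity. A *cell* is the intersection of a block with a stage. On $G$ there are at most $CN$ nonempty cells.

*Step 3: the displacement across a cell.* Lemma 10 will be applied to the measurements that remain unused throughout a block. We need to express the motion in terms of these.

Fix a block $(t_0,t_1]$. Let $\zeta_j$ be the first time $u$ in it with $\int_{t_0}^u\gamma_j=1$, or $t_1$ if there is no such time. For a cell $X$ of this block, specified by its stage number, define
$$f_j(u)=\mathbf 1_X(u)B_jx(u-),\qquad U_j(u)=\int_{t_0}^u\exp\Big(\int_s^u\gamma_j\Big)\gamma_j(s)f_j(s)\,ds,$$
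$$F_j=f_j+\mathbf 1_{(t_0,\zeta_j]}U_j,\qquad Z_X=\sum_j\Big(F_j(\tau_j)-\int\gamma_jF_j\Big).$$

The processes $F_j$ are bounded and predictable. The isometry for compensated jump processes gives $\mathbb E_G\|Z_X\|^2=\mathbb E_G\sum_j\|F_j(\tau_j)\|^2$. For $u\le\zeta_j$, Cauchy–Schwarz gives $\|U_j(u)\|^2\le e^2\int_X\gamma_j|x|_j^2$. Summing over all cells of all blocks, and using (1) and (14),
$$\mathbb E_G\sum_X\|Z_X\|^2\le2+2e^2.\tag{15}$$

On $(t_0,\zeta_j]$ we have $U_j'=\gamma_jF_j$ almost everywhere. So an index with $\tau_j\le\zeta_j$ contributes exactly $f_j(\tau_j)$ to $Z_X$. Any other index contributes $f_j(\tau_j)-\int_Xc_j\gamma_jB_jx$. Here $c_j(s)=\exp\int_s^{\zeta_j}\gamma_j$ for $s\le\zeta_j$, and $c_j(s)=1$ afterwards. Since $\sum_jf_j(\tau_j)=-\Delta_X$, we get
$$-\Delta_X=Z_X+\sum_{j:\,\tau_j>\zeta_j}\int_Xc_j\gamma_jB_jx,\qquad1\le c_j\le e.\tag{16}$$

Call $j$ *hot* in the block if $g_j:=\int_{t_0}^{t_1}\gamma_j\ge1$. Every index in (16) either has $\tau_j>t_1$ or is hot. For a hot index, Jensen's inequality gives
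$$\int_{t_0}^{\min(t_1,\tau_j)}\Phi(\gamma_j)\ge g_j\big(\ln(g_j\sqrt N)-1\big)\ge\tfrac14g_j\ln N.\tag{17}$$

*Step 4: late measurements.* Let $\chi=\int_0^1x(t)\,dt$. We claim that
$$\mathbb E_G\sum_{j:\,\tau_j>t_*}|\chi|_j^2\le CR^2h/\ln h.\tag{18}$$

On $G$, for all $t$ and $j$, we have $|x(t)|_j\le|x(\tau_j-)|_j+2D\le5R$. Define
$$b_j=\mathbf 1[\tau_j>1]\min\big(1,|\chi|_j^2/(25R^2)\big).$$
On $G$ the minimum equals its second argument. By (3), $1\le2\gamma_j+2\Phi(\gamma_j)$, so on $G$
$$|x|_j^2\le2\gamma_j|x|_j^2+50R^2\Phi(\gamma_j).$$
Integrating over $[0,1]$ and using convexity and (14), we get $\mathbb E_G\sum_jb_j\le2+4h$.

Now drop the conditioning on $G$. The numbers $b_j\in[0,1]$ are determined at time $1$. Each measurement unused at that time remains unused at $t_*$ independently, with probability at most $1/h$. Since $h^b-1\le bh$ for $b\in[0,1]$, the variable
$$Y=(\ln h)\sum_{j:\,\tau_j>t_*}b_j-\sum_jb_j$$
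has $\mathbb Ee^Y\le1$. By Jensen's inequality, $\mathbb E_GY\le\ln(1/\mathbb P[G])\le2h$. This proves (18).

*Step 5: one good trajectory.* By Markov's inequality, there is an outcome in $G$ on which each of the four random quantities in (14), (15) and (18) is at most five times its stated bound. Fix this outcome. Let $\nu$ be the measure on $[0,t_*]$ with density
$$N\sum_j\gamma_j|x|_j^2+\frac1{N^3}\sum_{j:\,\tau_j>t}\Phi(\gamma_j)+\frac{\ln N}{N^3}\sum_{j\text{ hot}}\gamma_j+\sum_{X\ne\emptyset}\frac{\mathbf 1_X}{|X|},$$
where "hot" refers to the block containing $t$. By the choice of outcome and (17), the total mass of $\nu$ is at most $CN$.

We check the hypotheses of Lemma 10 on a block $[t_0,t_1]$, using the indices with $\tau_j>t_1$.

- An interval $J$ consists of at most $\nu(J)$ whole cells and two partial ones. The displacement across each is at most $3N$. This gives (H1).
- The first two terms of the density give (H2).
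- For (H3), sum (16) over the whole cells in $J$ and pair with $v$. The partial cells contribute at most $6N\|v\|$. The terms $Z_X$ contribute at most $C\sqrt N\|v\|$. By Cauchy–Schwarz, any set of indices contributes at most $e\big(\frac{\nu(J)}N\sum_j\gamma_j(J)|v|_j^2\big)^{1/2}$, with the sum taken over that set. For the indices with $\tau_j>t_1$, this is the first term of (H3). For the hot indices, it is at most $eN\nu(J)\|v\|/\sqrt{\ln N}$.

Lemma 10 now bounds the displacement within a block of mass $\kappa$ by $CN(N^{1/4}+\kappa/\sqrt{\ln N})$. Put $\Xi=\sqrt{h/\ln h}$. Summing over blocks gives
$$\|x(t)-\psi\|\le CN^2/\sqrt{\ln N}\le C\Xi\qquad(t\le t_*).$$
The same bound holds for $\|\chi-\psi\|$. For $t>t_*$, Lemma 5 with reference vector $\chi$, together with the bound from (18), gives
$$\|x(t)-\chi\|^2\le C\Xi^2+CR\,\Xi.$$
Since $R\le D$, we obtain $D^2\le C\Xi^2+CD\,\Xi$. Hence $D\le C\Xi$, as required. ∎

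### 4.3 The Gentle Ordering Lemma

*Proof of Theorem 1.* We prove that for every vector $\psi$ and integer $k\ge1$,
$$\mathbb P\big[D>C\sqrt{kA}\big]\le(ek)^{-k}.\tag{19}$$
The theorem then follows from (2).

Take $h=h_1k\ln(ek)$ for a large constant $h_1$, so that $h/\ln h\le h_1k$. Let $r$ be as in Corollary 8. If $r=0$, then $D=0$ by (7). Otherwise, outside an event of probability $e^{-h}$,
$$r^2/(4L^2)\le A\le9L^2r^2.$$
Cover this range by $O(\ln h)$ intervals $(a/2,a]$, and apply Proposition 11 to each. We get $D^2\le2C_0h_1kA$ outside an event of probability at most $Ce^{-h}\ln h$. For large $h_1$, this is at most $(ek)^{-k}$. ∎

*Proof of Corollary 4.* Let $\psi$ purify $\rho$. Lemma 5 with $\phi=\psi$ gives $A\le4\sum_i|\psi|_i^2\le4\sum_i\operatorname{Tr}[M_i\rho]$. If $\pi(t)=i$, then
$$\|\sqrt{M_i}\,\psi\|\le\|\sqrt{M_i}\,x_{t-1}\|+D\le\sqrt A+D.$$
Now apply (19). ∎

## 5 Gentleness for All States

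*Proof of Theorem 2.* Let $k'=k+C_2d+1$ for a large integer constant $C_2$. Take $h=k'\ln(ek')$ in Corollary 8. As functions of $\psi\in\mathbb C^d$, the quantities $r$, $\sqrt A$ and $D$ are seminorms, and $r$ does not depend on $\pi$. By (7),
$$\sqrt A\le3Lr,\qquad D\le4L^2r.\tag{20}$$

Choose a net of $\{\psi:r(\psi)=1\}$ with mesh $1/(12L^3)$ in the seminorm $r$. By the usual volume bound, it can be taken to have at most $(36L^3)^{2d}\le(ek')^{C_2d}$ points. Apply Corollary 8 and (19) at each of them. Except with probability $2(ek')^{C_2d-k'}\le1/k!$, every net point $\psi'$ satisfies
$$\sqrt{A(\psi')}\ge\frac1{2L},\qquad D(\psi')\le C\sqrt{k'A(\psi')}.$$

Let $r(\psi)=1$, and let $\psi'$ be a nearest net point. By (20), $\sqrt{A(\psi)}$ and $\sqrt{A(\psi')}$ differ by at most $1/(4L)$. Therefore $\sqrt{A(\psi)}\ge\frac12\sqrt{A(\psi')}\ge1/(4L)$, and
$$D(\psi)\le D(\psi')+\frac1{3L}\le C\sqrt{k'A(\psi)}.$$
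This extends to all $\psi$ by scaling, and by (20) when $r(\psi)=0$. In particular,
$$(1-T_\pi)^\dagger(1-T_\pi)\le Ck'(1-T_\pi^\dagger T_\pi).$$
This operator inequality survives tensoring with an identity. So it applies to a purification of any $\rho$, and we conclude as in (2). ∎

## 6 The Optimal Averaged Bound

*Proof of Theorem 3.* We may replace $\rho$ by a purification $\psi\psi^\dagger$. The draws are now independent, so $\mathbb Ex_t=(1-\bar B)^t\psi$. Put $y=\mathbb Ex_n$, $p=\langle\psi,y\rangle$ and $q=\|y\|^2$. Then $0\le q\le p$.

The comparison with the mean trajectory used in [BB24] works for the operators $B_i$ as well. By (1) and convexity,
$$a\ge\sum_{t=0}^{\lceil n/2\rceil-1}\mathbb E\langle x_t,\bar Bx_t\rangle\ge\sum_{t=0}^{\lceil n/2\rceil-1}\langle\psi,\bar B(1-\bar B)^{2t}\psi\rangle\ge\frac12\sum_{s=0}^{n-1}\langle\psi,\bar B(1-\bar B)^s\psi\rangle=\frac{1-p}2.$$

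We have $\mathbb E[x_nx_n^\dagger]\ge yy^\dagger$ and $\operatorname{Accept}(n)\ge a$. Hence $\rho^{(n)}\ge yy^\dagger/(1-a)$. The operator $\rho-\rho^{(n)}$ is traceless and has at most one positive eigenvalue. So $\|\rho-\rho^{(n)}\|_1\le2\lambda$, where $\lambda\in[0,1]$ is the largest eigenvalue of $\psi\psi^\dagger-yy^\dagger/(1-a)$.

The number $F(a)/2$ is the larger root of
$$P(u)=(1-a)u^2-au-2a(1-2a).$$
Since $P(2a)=-2a(1-a)(1-2a)\le0$, the desired bound holds if $\lambda\le2a$. If $\lambda>2a$, the characteristic equation gives
$$(1-a)\lambda(1-\lambda)=p^2-q(1-\lambda)\ge p(p-1+\lambda)\ge(1-2a)(\lambda-2a).\tag{21}$$
This says that $P(\lambda)\le0$, so again $2\lambda\le F(a)$.

For sharpness, fix $a\in(0,1/2]$ and orthonormal vectors $g,f_0,f_1,\dots,f_m$. Let $M_i$ project onto $\sqrt\epsilon f_0+\sqrt{1-\epsilon}\,f_i$, and let $\psi=\sqrt{1-2a}\,g+\sqrt{2a}\,f_0$. Let $m\to\infty$, then $n\to\infty$, and then $\epsilon\to0$.

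In the first limit the draws are distinct with probability tending to one. For distinct draws, the coefficient of $f_0$ in $x_t$ is $\sqrt{2a}(1-\epsilon)^t$, and $A_{t+1}-A_t=2a\epsilon(1-\epsilon)^{2t}$. Thus $\operatorname{Accept}(\lceil n/2\rceil)$ and $\operatorname{Accept}(n)$ both tend to $a$.

The compression of $\rho-\rho^{(n)}$ to the span of $g$ and $f_0$ tends to $\psi\psi^\dagger-\frac{1-2a}{1-a}gg^\dagger$. This is the case $p=q=1-2a$, where (21) is an equality. Its largest eigenvalue is therefore $F(a)/2$. Compression cannot increase the largest eigenvalue, so the bound is attained in the limit.

Finally, for $\beta>0$,
$$P(\beta\sqrt a)=a\big[(4-\beta^2)a-\beta\sqrt a+\beta^2-2\big].$$
When $\beta^2=(23-\sqrt{17})/8$, the bracket is a perfect square in $\sqrt a$, which vanishes at $a\approx0.219$. So $F(a)\le2\beta\sqrt a$ on $[0,1/2]$, with equality at that point. For $a>1/2$ the bound $2\beta\sqrt a$ exceeds $2$ and holds trivially. The best constant is thus $2\beta=\sqrt{(23-\sqrt{17})/2}$. ∎

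## 7 Open Problems

1. What is the best constant in Theorem 1? Example 12 shows that it is at least $2$.
2. How much randomness is needed? Is there an explicit distribution on orderings, generated from $\operatorname{polylog}(m)$ random bits, that satisfies Theorem 1 for constant $k$?

## Appendix: Limits on the Gentleness of Orderings

**Example 12 (The factor $\sqrt k$ is necessary).** This is the standard anti-Zeno sequence. Let $\rho=|0\rangle\langle0|$. For $j=1,\dots,k$, let $1-M_j$ project onto $\cos(j\theta)|0\rangle+\sin(j\theta)|1\rangle$, where $\theta>0$ is small. The increasing order has probability $1/k!$, and it satisfies
$$\operatorname{Accept}(\pi)=1-\cos^{2k}\theta,\qquad\|\rho-\rho_\pi\|_1=2\sin(k\theta).$$
So $\|\rho-\rho_\pi\|_1/\sqrt{\operatorname{Accept}(\pi)}\to2\sqrt k$ as $\theta\to0$. Any bound that fails with probability less than $1/k!$ must therefore lose a factor of at least $2\sqrt k$. Under sampling with replacement, this sequence has probability $k^{-k}$, which gives the same order of dependence on the failure probability.

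**Example 13 (The factor $\sqrt d$ is necessary).** We use a permutation-symmetric family of the kind that Sun and Ye [SY16] used for cyclic coordinate descent. Let $d\ge2$, and let $e_0,\dots,e_{d-1}$ be an orthonormal basis. For $1\le i\le m=d-1$, let $M_i$ project onto $v_i=(e_0+e_i)/\sqrt2$. Let $g$ be a unit vector orthogonal to all the $v_i$.

Fix any ordering $\pi$. The $v_i$ are linearly independent, so there is a vector $y$ in their span with $v_{\pi(t)}^\dagger y=(t+1)/2$ for every $t$. Start from $\psi=g+\theta y$. By induction, step $t$ subtracts exactly $\theta v_{\pi(t)}$. Hence
$$A=m\theta^2,\qquad\|\psi-x_m\|^2=\theta^2\Big\|\sum_iv_i\Big\|^2=\frac{md\,\theta^2}2.$$
The displacement is orthogonal to $g$. So for the pure state $\rho$ spanned by $\psi$,
$$\frac{\|\rho-\rho_\pi\|_1}{\sqrt{\operatorname{Accept}(\pi)}}\longrightarrow\sqrt{2d}\qquad(\theta\to0).$$
Thus every ordering of these measurements loses a factor of order $\sqrt d$ on some state.
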